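# Infinite Data Monkeys: A Generic "Anything Goes" Theorem for Recycled Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiegler (2017) models an analyst who combines partial datasets by stochastic imputation, and whose output is mistaken for raw data. I study organizations of such analysts, who may delete columns and reuse each other's output. Variables take finitely many values, and the raw datasets are exact marginals of a full-support distribution. Suppose that the datasets link every variable, directly or indirectly, to at least two others. Then organizations can approximate a mapping from true distributions to beliefs almost everywhere if and only if, up to a null set, it depends only on the data and ignores the labels of the variables' values. At almost every true distribution, every full-support belief is the exact output of some organization. Both results hold even if analysts refuse to merge files that disagree by more than a given positive tolerance, however small.

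*"If an army of monkeys were strumming on typewriters they might write all the books in the British Museum."* (Arthur Eddington, *The Nature of the Physical World*)

## 1 Introduction

A processed spreadsheet often outlives the task for which it was prepared. It is stored, stripped of columns that no longer seem relevant, and handed to a colleague, who uses it to fill gaps in another spreadsheet. Nobody in this chain invents a number. Can the organization's eventual beliefs still be expected to resemble its data?

Spiegler (2017) answered this question for one analyst, a "data monkey", who adds raw datasets to a growing file. When the datasets arrive in an order that satisfies the running intersection property, the analyst's errors are highly structured. The resulting belief factorizes the truth according to a perfect directed acyclic graph (DAG), and it reproduces every observed marginal. No database makes the procedure generate the factorization given by an imperfect DAG. This finding matters beyond imputation. Models of boundedly rational expectations are routinely defended as the result of naive extrapolation from limited feedback, and here was a precise sense in which that defense rules some models out.

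This paper characterizes the belief distortions that the same imputation step generates when analysts' outputs circulate. Under a mild condition on the database, only two restrictions survive at generic distributions: beliefs cannot depend on anything that was not observed, and they cannot depend on what the variables' values are called. The result parallels the Sonnenschein–Mantel–Debreu theorem, in which strong restrictions on individual behavior vanish under aggregation.

### 1.1 A "Collusion" Example

Consider a binary version of Spiegler's oligopoly story. Two firms' quantities $x_1,x_2$ and the price $y$ take values in $\{-1,1\}$, and

$$p(x_1,x_2,y)=\tfrac18\,[1+\rho y(x_1+x_2)],\qquad 0<|\rho|<\tfrac12 .$$

The quantities are independent, and each has correlation $\rho$ with the price. One dataset records $(x_1,y)$ and another records $(x_2,y)$. Merging them by imputation creates a spurious correlation $\rho^2$ between the quantities. Suppose the price column is then deleted, and the file is archived as "quantity data".

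An analyst later retrieves a quantity file with correlation $c$, and uses the first dataset to impute prices into it. A second analyst holds the second dataset and lacks $x_1$. She imputes it, given $(x_2,y)$, from her colleague's apparently complete file. She then deletes the price column and archives the result.

In the first analyst's file, $E(x_1\mid x_2,y)=(cx_2+\rho y)/(1+c\rho x_2y)$. Multiplying by $x_2$ and averaging over the second dataset gives the new correlation between the quantities:

$$c'=c+\frac{\rho^2(1-c)(1-c^2)}{1-\rho^2c^2}.$$

For $\rho=-0.4$, successive files display correlations $0.16,\ 0.29,\ 0.40,\ 0.48,\ 0.55,\dots$ For every admissible $\rho$, the sequence converges to one. In the limit, the second analyst's file fits both datasets perfectly, and it shows two independent firms moving in lockstep.

One might suspect that this mechanism can only exaggerate a pattern that is already present. One might also hope that it is easy to stop: the second analyst could have noticed that her two sources disagree about $(x_2,y)$. The main result shows that in general, neither is true.

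### 1.2 Preview of the Model and the Main Results

An *organization* is a finite list of instructions, each of which merges two files or deletes columns from one. It passes the *$\delta$-check* if every two files that it merges differ by less than $\delta$ on their common columns. A database is *rich* if it links every variable, directly or indirectly, to at least two others. Throughout, variables are finite-valued, the true distribution has full support, and samples are infinite.

Theorem 1 concerns rich databases and any $\delta>0$. It shows that organizations that pass the check can approximate every data-based, label-neutral belief rule almost everywhere, and no other rule. The approximating organizations do not depend on the true distribution. If the organization may be tailored to the true distribution, then at almost every such distribution it can report any full-support belief exactly. Theorem 2 shows that richness is necessary when $\delta<1$.

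Two further results hold for rich databases and almost every true distribution. First, no designer is needed: when analysts work at random and raw data keep arriving, every open set of beliefs almost surely receives a non-vanishing share of their files (Corollary 1). Second, without the check, the number of instructions needed to produce any belief whose probabilities are all at least $\varepsilon$ is of exact order $\log\log(1/\varepsilon)$ (Theorem 3).

## 2 Files and Organizations

Let $N=\{1,\dots,n\}$. Variable $i$ takes values in a finite set $X_i$ with $|X_i|\ge2$. Write $X_T=\prod_{i\in T}X_i$ and $X=X_N$. The true distribution $p$ belongs to the set $P$ of full-support distributions on $X$. "Almost every" refers to Lebesgue measure on $P$.

A *file* on a nonempty set $T\subseteq N$ is a full-support distribution on $X_T$. A subscript that names variables denotes a marginal, $\|\cdot\|$ is the $\ell^1$ norm, and $\mathbf 1_x$ is the point mass at $x$. Let $\pi_T=\prod_{i\in T}p_i$.

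A *database* $\mathcal S$ is a cover of $N$ by nonempty sets. Its *raw files* are $(p_S)_{S\in\mathcal S}$. Two variables are *linked* if some $S\in\mathcal S$ contains both.

**Definition 1** *The database is **rich** if every connected component of the graph of links has at least three variables.*

The database of Section 1.1 is rich. So is the complete database $\{N\}$ when $n\ge3$.

### 2.1 Merges and Excerpts

Let $q$ and $r$ be files on $B$ and $S$. Imputing the columns that $q$ lacks, with $r$ as the donor, yields

$$(q\triangleright r)(x_{B\cup S})=q(x_B)\,r(x_{S-B}\mid x_{B\cap S}).$$

This is Jiroušek's (1997) composition operator. The *merge* of $q$ and $r$ with weight $\alpha\in(0,1)$ is

$$q\oplus_\alpha r=\alpha\,(q\triangleright r)+(1-\alpha)\,(r\triangleright q),$$

which is exactly one round of Spiegler's procedure. When $B\cap S=\emptyset$, it is the product $q\otimes r$. When $B=S$, it pools the two files into a mixture.

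The *discrepancy* of the pair is $\|q_{B\cap S}-r_{B\cap S}\|$, or zero if the sets are disjoint. The two compositions have the same conditional distribution given $x_{B\cap S}$, and therefore

$$\|q\triangleright r-r\triangleright q\|=\|q_{B\cap S}-r_{B\cap S}\|.\tag{1}$$

An *excerpt* of a file is one of its marginals.

**Definition 2** *An **organization** $\Phi$ is a finite list of instructions. The raw files are available at the outset. Each instruction creates a file by taking an excerpt of an available file, or by merging two available files with a specified weight. The last file covers $N$ and is called the **report** $\Phi(p)$. The organization **passes the $\delta$-check** at $p$ if all its merges have discrepancy below $\delta$.*

The instructions name only files, columns and weights. They never refer to a value of a variable or to a number that appears in a file.

### 2.2 Belief Rules

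A *belief rule* is a Borel map $F:P\to\Delta(X)$. It is *data-based* if $F(p)=F(p')$ whenever $p_S=p'_S$ for all $S\in\mathcal S$. A *relabeling* $\sigma$ permutes the values of each variable separately. The rule is *neutral* if $F(\sigma p)=\sigma F(p)$ for all $\sigma$ and $p$. Every organization defines a data-based, neutral rule, and relabelings leave its discrepancies unchanged.

**Definition 3** *Fix $\alpha\in(0,1)$ and $\delta>0$. A rule $F$ is **implementable** if there is a sequence of organizations $\Phi_k$, all of whose weights equal $\alpha$, with the following property. For almost every $p$, all but finitely many $\Phi_k$ pass the $\delta$-check at $p$, and $\Phi_k(p)\to F(p)$.*

## 3 Examples

The first example shows a case in which recycling adds nothing. The other two contain the calculations behind the main result.

*Example 3.1: Two variables*

Let $n=2$ and $\mathcal S=\{N\}$. The collection consisting of $p_1$, $p_2$ and the mixtures of $p$ and $p_1\otimes p_2$ is closed under merges and excerpts. The only possible distortion is therefore partial correlation neglect, as in Eyster and Rabin (2005).

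*Example 3.2: A distorted marginal*

Take three variables $j,i,l$, and choose their marginals so that the following functions exist. The function $f$ on $X_i$ satisfies $Ef=0$, $Ef^2=1$ and $Ef^3\neq0$. In particular, $f^2$ is not constant. The functions $g_j$ on $X_j$ and $g_l$ on $X_l$ take the values $\pm1$ with equal probability. For small $\eta>0$, consider the files

$$u=\pi_{ji}\,(1+\eta fg_j),\qquad v=\pi_{il}\,(1+\eta fg_l).$$

Combine them, and use the result to impute $x_i$ into a file in which $x_j$ and $x_l$ are independent. Then use the imputed $x_i$ column to impute $x_j$ afresh. This gives the one-column files

$$c=\big(\pi_{jl}\triangleright(u\triangleright v)\big)_i,\qquad e=(c\triangleright u)_j.\tag{2}$$

The marginal of $u\triangleright v$ on $\{j,l\}$ is $\pi_{jl}(1+\eta^2g_jg_l)$. Averaging over the two signs of $g_jg_l$,

$$\frac{c}{p_i}=\frac12\cdot\frac{1+\eta^2f^2}{1+\eta^2}+\frac12\cdot\frac{1-\eta^2f^2}{1-\eta^2}=\frac{1-\eta^4f^2}{1-\eta^4},\qquad 
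\frac{e}{p_j}=1-\frac{\eta^5\,Ef^3}{1-\eta^4}\,g_j .$$

Thus $c\ne p_i$ and $e\neq p_j$, although every input had correct one-variable marginals.

*Example 3.3: Turning a disagreement into evidence*

Let $a,b,q$ be files on $\{i\}$, and let $r,s,t$ be files on $\{j\}$, where $j\ne i$. Pooling two product files gives

$$m=(1-\varepsilon)\,a\otimes r+\varepsilon\, b\otimes s .$$

Pooling creates a correlation between the columns:

$$m(z\mid x)=(1-w(x))\,r(z)+w(x)\,s(z),\qquad w=\frac{\varepsilon b}{(1-\varepsilon)a+\varepsilon b}.$$

Use $m$ to impute $x_j$ into $q$, and use the result to impute $x_i$ into $t$. Let $q'=(t\triangleright(q\triangleright m))_i$. Write $\bar w=E_qw$, and let $\nu=(1-\bar w)r+\bar ws$ be the $j$-marginal of $q\triangleright m$. Since $m(z\mid x)=\nu(z)+(w(x)-\bar w)(s(z)-r(z))$, we have

$$q'(x)=q(x)\Big[1+(w(x)-\bar w)\sum_z t(z)\frac{s(z)-r(z)}{\nu(z)}\Big].\tag{3}$$

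A disagreement between files about $x_j$ has been read as evidence about $x_i$. The disagreeing files remain available, so the same evidence can be counted again.

## 4 General Analysis

The argument has three parts. The first shows that if all merges are allowed, small errors in one-variable marginals suffice to produce every belief. The second identifies a class of files within which the $\delta$-check does not bind. The third finds the required errors inside that class.

Fix a nonempty compact set $K\subset P$. A *table* on $T$ is a continuous map from $K$ to files on $T$. Operations on tables are performed pointwise, distances are maxima over $K$, and limits are uniform on $K$. The entries of a table are bounded away from zero, so excerpts, mixtures and $\triangleright$ are continuous operations on tables. A table is *constant* if it does not depend on $p$.

**Definition 4** *A **system** $\mathcal C=(\mathcal C_T)$ assigns to each nonempty $T$ a closed subset of the tables on $T$, such that $\mathcal C$ is closed under excerpts, under $\triangleright$, and under mixtures with constant weights. A function on $K$ is **$\mathcal C$-measurable** if it agrees at $p$ and $p'$ whenever all tables in $\mathcal C$ do.*

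*Amplification*

For a table $q$ on $\{i\}$ and a continuous $h:K\times X_i\to\mathbb R$, let $q^h=qe^h/E_qe^h$. Given a system, define

$$V_i=\{h:\ q^{\tau h}\in\mathcal C_i\text{ for all }q\in\mathcal C_i\text{ and }\tau\in\mathbb R\}.$$

This is a closed vector space, and it contains every continuous function of $p$ alone.

**Lemma 1** *Let $i\ne j$, $a,b\in\mathcal C_i$ and $s,t,t'\in\mathcal C_j$. Define*

$$\kappa=\sum_z s(z)\,\frac{t(z)-t'(z)}{t(z)+t'(z)} .$$

*Then $\kappa b/a\in V_i$. Moreover, $\kappa h\in V_i$ for every $h\in V_i$.*

**Proof.** Let $r=(t+t')/2$ and $\ell=b/a$. The map $q\mapsto q'$ of Example 3.3 sends $\mathcal C_i$ into itself. As $\varepsilon\to0$, we have $w=\varepsilon\ell+O(\varepsilon^2)$ and $\nu=r+O(\varepsilon)$. Also,

$$\sum_z t\,\frac{s-r}{r}=\sum_z s\,\frac{t-r}{r}=\kappa .$$

Hence (3) gives

$$\log q'(x)=\log q(x)+\varepsilon\kappa\,\big(\ell(x)-E_q\ell\big)+O(\varepsilon^2).$$

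The error is uniform in $p\in K$. It is also uniform in $q$, which enters the bracket in (3) only through the average $\bar w$.

Fix $\tau>0$, set $\varepsilon=\tau/M$, and apply the map $M$ times. The logarithm of the resulting table equals $\log q+\tau\kappa\ell+O(1/M)$, plus a term that does not depend on $x$. The table therefore converges to $q^{\tau\kappa\ell}$, which must belong to $\mathcal C_i$. Exchanging $t$ and $t'$ reverses the sign of $\kappa$ and covers $\tau<0$.

For the second claim, apply the first with $b=a^{\tau h}$. Since $\kappa\in V_i$, we obtain

$$\frac{\kappa}{\tau}\Big(\frac{e^{\tau h}}{E_ae^{\tau h}}-1\Big)\in V_i .$$

Letting $\tau\to0$ gives $\kappa(h-E_ah)\in V_i$. The term $\kappa E_ah$ depends only on $p$, so $\kappa h\in V_i$. ■

**Proposition 1** *Let $n\ge2$, and fix an order on each $X_i$. Suppose that for every $i$, the system $\mathcal C$ contains two tables $a_i,b_i$ on $\{i\}$ such that $b_i/a_i$ is strictly increasing at every $p\in K$. Then $\mathcal C$ contains every $\mathcal C$-measurable table.*

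**Proof.** *Step 1: Constant tables.* Fix $i$, and take $j\neq i$. In Lemma 1, set $s=t=b_j$ and $t'=a_j$. Then

$$\kappa=\frac12\sum_z\frac{(b_j(z)-a_j(z))^2}{b_j(z)+a_j(z)}>0\quad\text{on }K.$$

Because $V_i$ is closed, it contains $\kappa b/a_i$ whenever $b$ is a limit of tables in $\mathcal C_i$, even if $b$ lacks full support.

I show by downward induction that every point mass $\mathbf 1_x$ on $X_i$ is such a limit. Suppose this holds for all $x'>x$. Choose a constant $M$ that exceeds $b_i/a_i$ throughout $K\times X_i$. Then

$$h=\kappa\Big(\frac{b_i}{a_i}-M\sum_{x'>x}\frac{\mathbf 1_{x'}}{a_i}\Big)\in V_i .$$

This function is positive and strictly increasing up to $x$, and negative above $x$. Thus $x$ is its unique maximizer, by a margin that is bounded away from zero on $K$. It follows that $a_i^{\tau h}\to\mathbf 1_x$ as $\tau\to\infty$.

Taking products, mixtures and limits, we conclude that $\mathcal C$ contains all constant tables.

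*Step 2: Multipliers.* Let $A_i$ be the set of continuous $\varphi:K\to\mathbb R$ such that $\varphi V_i\subseteq V_i$. It is a closed algebra that contains the constants. I claim that it contains every entry of every table in $\mathcal C$.

First, let $s\in\mathcal C_j$ with $j\ne i$, and let $z\in X_j$. Put $g=\frac12(\mathbf 1_z-1/|X_j|)$, and apply Lemma 1 to the constant tables $t=(1+g)/|X_j|$ and $t'=(1-g)/|X_j|$. This gives $\kappa=\frac12(s(z)-1/|X_j|)\in A_i$, so $s(z)\in A_i$.

Second, let $s\in\mathcal C_i$ and $x\in X_i$. Fix $j\neq i$ and $z\in X_j$. Take a constant table $m$ on $\{i,j\}$ with $m(z\mid x)=\frac34$ and $m(z\mid x')=\frac14$ for $x'\ne x$. The table $(s\triangleright m)_j\in\mathcal C_j$ has entry $\frac14+\frac12s(x)$ at $z$. Hence $s(x)\in A_i$.

Third, let $q\in\mathcal C_T$, $j\in T$, $\emptyset\ne U\subseteq T-\{j\}$ and $y\in X_U$. As constant tables $c$ on $U$ approach $\mathbf 1_y$, the tables $(c\triangleright q_{U\cup\{j\}})_j$ converge to $q(x_j\mid y)$. This conditional distribution is therefore in $\mathcal C_j$. By the chain rule, every entry of $q$ is a product of elements of $A_i$, which proves the claim.

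By the Stone–Weierstrass theorem, $A_i$ contains every continuous $\mathcal C$-measurable function.

*Step 3: One column.* Apply Lemma 1 to constant tables, with $\kappa\neq0$, $a$ uniform and $b$ arbitrary. The resulting functions span $\mathbb R^{X_i}$, so $\mathbf 1_x\in V_i$ for all $x$. If $F$ is a $\mathcal C$-measurable table on $\{i\}$, Step 2 gives

$$\log F=\sum_x\big(\log F(x)\big)\,\mathbf 1_x\in V_i.$$

With $a$ uniform, $F=a^{\log F}\in\mathcal C_i$.

*Step 4: Several columns.* Proceed by induction on the number of columns. Let $F$ be a $\mathcal C$-measurable table on $U\cup\{j\}$, where $j\notin U$. For each $y\in X_U$, Step 3 gives $F(\cdot\mid y)\in\mathcal C_j$. Average the tables $c_y\otimes F(\cdot\mid y)$ over $y$, and let the constant tables $c_y$ approach $\mathbf 1_y$. The limit $m(y,x_j)=F(x_j\mid y)/|X_U|$ has full support, so it is in $\mathcal C$. Finally, $F=F_U\triangleright m$. ■

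*Passing the check*

Fix $\alpha$ and $\delta$. Consider the tables on $T$ that can be produced from the raw files by instructions that use the weight $\alpha$ and pass the $\delta$-check throughout $K$. Let $\mathcal D_T$ be their closure in the space of tables. It contains $\pi_T$, and $\mathcal D$ is closed under excerpts.

Let $\mathcal C^*_T$ consist of the tables that can be joined to $\pi_T$ by a finite chain in $\mathcal D_T$ whose steps are shorter than $\delta$. By construction,

$$\text{a table in }\mathcal D_T\text{ at distance less than }\delta\text{ from }\mathcal C^*_T\text{ belongs to }\mathcal C^*_T.\tag{4}$$

**Lemma 2** *(i) If $q,r\in\mathcal D$ have discrepancy below $\delta$ throughout $K$, then $q\triangleright r\in\mathcal D$. If they also have the same columns, all their mixtures are in $\mathcal D$. (ii) $\mathcal C^*$ is a system.*

**Proof.** (i) Sufficiently close approximations of $q$ and $r$ also pass the check, so $m_1=q\oplus_\alpha r\in\mathcal D$. Define $m_{k+1}=q\oplus_\alpha m_k$. The compositions $q\triangleright r$ and $r\triangleright q$ have the same conditional distribution given the columns of $q$. By induction,

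$$m_k=\big(1-(1-\alpha)^k\big)(q\triangleright r)+(1-\alpha)^k(r\triangleright q).$$

By (1), each of these merges passes the check. Letting $k\to\infty$ gives $q\triangleright r\in\mathcal D$.

If the columns coincide, consider the set of $\lambda\in[0,1]$ with $\lambda q+(1-\lambda)r\in\mathcal D$. It is closed, contains $0$ and $1$, and contains the $\alpha$-weighted average of any two of its points. It therefore has no gaps.

(ii) By (i), any chain can be filled in by segments. Hence $\mathcal C^*_T$ is the path component of $\pi_T$ in $\mathcal D_T$. It is closed by (4). Taking excerpts along a path shows that $\mathcal C^*$ is closed under excerpts.

For mixtures, join $q,r\in\mathcal C_T^*$ by a chain $q=c_0,\dots,c_M=r$ in $\mathcal D_T$ with steps shorter than $\delta/2$. Simultaneously replace every interior $c_k$ by $(c_{k-1}+c_{k+1})/2$. The new tables are in $\mathcal D_T$ by (i). Each new step is an average of two old steps, so the replacement can be repeated indefinitely. The linear map that it induces on deviations from the equally spaced chain has spectral radius $\cos(\pi/M)<1$. Therefore $c_k$ converges to $(1-k/M)q+(k/M)r$. Consecutive limits are at most $\delta/2$ apart, so by (i) the whole segment from $q$ to $r$ lies in $\mathcal C^*_T$.

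For composition, let $q\in\mathcal C^*_B$, $r\in\mathcal C^*_S$ and $T=B\cap S$. If $T=\emptyset$, then $q\triangleright r\in\mathcal D$ by (i). Otherwise, take a chain $r_T=c_0,\dots,c_M=q_T$ in $\mathcal D_T$ with steps shorter than $\delta$. We have

$$c_0\triangleright r=r,\qquad c_{k+1}\triangleright(c_k\triangleright r)=c_{k+1}\triangleright r,\qquad q\triangleright(c_M\triangleright r)=q\triangleright r .$$

Repeated use of (i) gives $q\triangleright r\in\mathcal D$. Now move $q$ and $r$ along paths to $\pi_B$ and $\pi_S$. By what was just shown, their composition traces a path in $\mathcal D$, which ends at $\pi_{B\cup S}$. Thus $q\triangleright r\in\mathcal C^*$. ■

*Finding the first error*

The raw files may be far from product distributions, so it is not yet clear that they belong to $\mathcal C^*$. Their correlations can, however, be weakened without creating any discrepancy.

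Suppose $\mathcal S$ is rich. Then each variable occupies the first or the middle position in some triple $(j,i,l)$ of distinct variables in which $i$ is linked to both $j$ and $l$. Fix one such triple for each variable. For a given triple, define

$$u^0=p_{ji},\qquad u^{k+1}=\Big(\big(u^k\triangleright p_{il}\big)_{jl}\triangleright p_{il}\Big)_{ji}.$$

That is, impute $x_l$ from $x_i$, delete $x_i$, impute it back from $x_l$, and delete $x_l$. Each composition involves a single common column, on which both files have the true marginal. It is therefore a merge with zero discrepancy, and $u^k\in\mathcal D$.

Each round passes $x_i$ through the Markov kernel $\sum_{x_l}p(x_l\mid x_i)\,p(x_i'\mid x_l)$. Its stationary distribution is $p_i$, and its entries are bounded away from zero on $K$. Hence $u^k\to\pi_{ji}$ uniformly on $K$. Define $v^k$ on $\{i,l\}$ symmetrically.

Apply (2) to $u^k$ and $v^k$. This yields a file $c$ for the middle variable and a file $e$ for the first variable. For each $i\in N$, let $b_i^k$ denote the file on $\{i\}$ obtained in this way from the triple assigned to $i$. Define

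$$G=\{p\in P:\ b_i^k/p_i\text{ is injective on }X_i\text{ for all }i\text{ and }k\}.$$

**Lemma 3** *$G$ is a Borel set of full measure, and it is invariant under relabelings.*

**Proof.** Consider a triple $(j,i,l)$. In the notation of Example 3.2, take

$$p=\pi_N\,(1+\theta fg_j)(1+\theta fg_l),$$

with $\theta>0$ small. One round turns $\pi_{ji}(1+\eta fg_j)$ first into $\pi_{jl}(1+\eta\theta g_jg_l)$ and then into $\pi_{ji}(1+\eta\theta^2fg_j)$. Thus $u^k$ and $v^k$ are the files of Example 3.2 with $\eta=\theta^{2k+1}$.

It follows that for every variable $i$ and every $k$, there is a $p$ at which $b_i^k\neq p_i$. Hence, for some $x\ne x'$, the rational function

$$p\mapsto \frac{b_i^k(x)}{p_i(x)}-\frac{b_i^k(x')}{p_i(x')}$$

is not identically zero on $P$. The construction commutes with relabelings, so this holds for all $x\ne x'$, and $G$ is invariant. The complement of $G$ is the union of these functions' zero sets, which form a countable collection of relatively closed null sets. ■

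**Proposition 2** *Let $\mathcal S$ be rich, and fix an order on each $X_i$. Suppose that for some $k$, the following hold throughout $K$: for every chosen triple, $\|u^k-\pi_{ji}\|<\delta$ and $\|v^k-\pi_{il}\|<\delta$; and every $b_i^k/p_i$ is strictly increasing. Then $\mathcal D$ contains every data-based table.*

**Proof.** By (4), $u^k,v^k\in\mathcal C^*$. By Lemma 2, $b_i^k\in\mathcal C^*$ for all $i$. Proposition 1, with $a_i=p_i$, implies that $\mathcal C^*$ contains every $\mathcal C^*$-measurable table. It remains to show that the raw files are in $\mathcal C^*$, since every data-based table is then $\mathcal C^*$-measurable.

Fix $S\in\mathcal S$. One-column excerpts of $p_S$ are in $\mathcal C^*$. Suppose that $p_T\in\mathcal C^*$ for some $T\subset S$, and let $j\in S-T$. For $y\in X_T$ and $0<\lambda<\min\{1,\delta/2\}$, the table

$$c=(1-\lambda)p_T+\lambda\mathbf 1_y$$

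is $\mathcal C^*$-measurable, so it belongs to $\mathcal C^*$. Its discrepancy with $p_{T\cup\{j\}}\in\mathcal D$ is below $\delta$. By Lemma 2(i),

$$(c\triangleright p_{T\cup\{j\}})_j=(1-\lambda)p_j+\lambda\,p(x_j\mid y)\ \in\ \mathcal D_j .$$

By (4), this table is in $\mathcal C^*$. Thus every $p(x_j\mid y)$ is $\mathcal C^*$-measurable. So is $p_{T\cup\{j\}}$, which therefore belongs to $\mathcal C^*$. Induction on $|T|$ completes the proof. ■

### 4.1 The Main Results

**Theorem 1** *Suppose that $\mathcal S$ is rich, and let $G$ be the full-measure set defined above. For every $\alpha\in(0,1)$ and $\delta>0$:*

*(i) A belief rule is implementable if and only if it coincides almost everywhere with a data-based, neutral rule.*

*(ii) Let $F$ be data-based and neutral, and let its restriction to a compact set $K\subset G$ be continuous. For every $\varepsilon>0$, some organization $\Phi$ with all weights equal to $\alpha$ passes the $\delta$-check and satisfies $\|\Phi(p)-F(p)\|<\varepsilon$ at every $p\in K$.*

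*(iii) For every $p\in G$ and $q\in P$, some organization $\Phi$, whose weights may differ across merges, passes the $\delta$-check at $p$ and satisfies $\Phi(p)=q$.*

**Proof.** (ii) By mixing $F$ slightly with the uniform distribution, we may assume that it has full support. Replace $K$ by the union of its finitely many relabelings. This is a compact subset of $G$ on which $F$ is continuous. Choose $k$ so large that all the tables $u^k,v^k$ are at distance less than $\delta$ from the corresponding product tables.

Order each $X_i$, and let $K_0$ be the set of $p\in K$ at which every $b_i^k/p_i$ is strictly increasing. There are no ties on $G$. Hence $K_0$ is compact, and every point of $K$ is a relabeling of a point of $K_0$. Proposition 2, applied to $K_0$, provides an organization with the required properties on $K_0$. Neutrality extends them to $K$.

(i) Let $F$ be data-based and neutral. By Lusin's theorem, there are compact sets $K_k\subset G$ on which $F$ is continuous, and whose complements have measure below $2^{-k}$. Apply (ii) to $K_k$ with $\varepsilon=1/k$. By the Borel–Cantelli lemma, almost every $p$ belongs to all but finitely many $K_k$. Thus $F$ is implementable, as is any rule that coincides with it almost everywhere.

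Conversely, let $(\Phi_k)$ implement $F$. Define $F^*(p)=\lim\Phi_k(p)$ when the limit exists, and let $F^*(p)$ be uniform otherwise. This rule is data-based and neutral, and it equals $F$ almost everywhere.

(iii) Apply Proposition 2 to $K=\{p\}$, taking $k$ large and ordering each $X_i$ by $b_i^k/p_i$. It shows that the reports of organizations that use the weight $\alpha$ and pass the check at $p$ are dense in $\Delta(X)$.

Let $0<\lambda<\min\{1,\delta/4\}$. The points $(1-\lambda)q+\lambda\mathbf 1_x$, $x\in X$, are at distance less than $\delta/2$ from $q$, and they span a simplex that contains $q$ in its interior. Replace them by reports close enough to preserve both properties. Then $q$ is a mixture of these reports with positive weights, and it can be obtained by pooling them one at a time. Every file involved in the pooling is at distance less than $\delta/2$ from $q$, so all these merges pass the check. ■

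Some exceptional set is unavoidable. If $p$ is a product distribution, every organization reports $p$. The next result shows that richness cannot be dropped either.

**Theorem 2** *Suppose that $\mathcal S$ is not rich, and let $\delta\in(0,1)$. There is a variable $i$ and a nonempty open set $O\subseteq P$ such that every organization that passes the $\delta$-check at $p\in O$ reports the true marginal $p_i$. In particular, the rule that always selects the uniform distribution is data-based and neutral, but not implementable.*

**Proof.** Let $A$ be a component with at most two variables. If $|A|=1$, let $O=P$. If $|A|=2$, let $O=\{p:\|p_A-\pi_A\|>\delta\}$. This set is nonempty, because the norm approaches one as the two variables approach perfectly correlated fair coins.

I claim that at $p\in O$, every file created by an organization that passes the check has the form $q'\otimes q''$. Here $q'$ is a marginal of $p_A$ or of $\pi_A$, and $q''$ involves no variable in $A$. Either factor may be absent.

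Raw files have this form, and excerpts preserve it. If a merge of $q'\otimes q''$ and $r'\otimes r''$ passes the check, then $q'$ and $r'$ have discrepancy below $\delta$. By the choice of $O$, their discrepancy is zero. Thus $q'\triangleright r'=r'\triangleright q'$ is again a marginal of $p_A$ or of $\pi_A$, and the merged file is $(q'\triangleright r')\otimes(q''\oplus_\alpha r'')$. This proves the claim, and any $i\in A$ has the required property. Finally, $p_i$ is non-uniform at almost every $p\in O$. ■

The organizations of Theorem 1 are carefully designed. To see what happens without design, consider a *random archive* that initially holds the raw files. In each period, one of three equally likely events occurs:

- A fresh copy of a uniformly drawn raw file is added.
- A file is drawn uniformly from the archive, and its excerpt on a uniformly drawn nonempty set of its columns is added.
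- Two files are drawn uniformly and independently. Their merge with weight $\alpha$ is added, provided that it passes the $\delta$-check.

**Corollary 1** *Let $\mathcal S$ be rich, $p\in G$, $\alpha\in(0,1)$ and $\delta>0$. With probability one, for every nonempty open $O\subseteq\Delta(X)$, the fraction of archived files that lie in $O$ has a positive lower limit.*

**Proof.** Consider the countably many files that can be produced at $p$ with weight $\alpha$ while passing the check. Those on $N$ are dense in $\Delta(X)$, by the proof of Theorem 1(iii). Let $Z_t(q)$ be the number of copies of such a file $q$ after $t$ periods. The archive then holds at most $t+|\mathcal S|$ files. Writing $z_t(q)=Z_t(q)/(t+|\mathcal S|)$, it suffices to show that $\liminf z_t(q)>0$ almost surely.

Use induction on the number of instructions needed to produce $q$. The conditional probability that a copy of $q$ is added in period $t+1$ is at least a positive constant times $1$, $z_t(r)$ or $z_t(r)z_t(s)$, according as $q$ is raw, an excerpt of $r$, or a merge of $r$ and $s$. By the inductive hypothesis, these probabilities have a positive lower limit. By the strong law for bounded martingale differences, $Z_t(q)$ differs from their cumulative sum by $o(t)$. ■

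The last result shows that extreme beliefs take few additional steps. Its proof is in the Appendix.

**Theorem 3** *Let $\mathcal S$ be rich and $p\in G$. Allow arbitrary weights and impose no check. Let $L(\varepsilon)$ be the smallest number such that every $q\in P$ with $\min_xq(x)\ge\varepsilon$ is the exact report of an organization with at most $L(\varepsilon)$ instructions. Then $L(\varepsilon)=\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants that may depend on $p$, $X$ and $\mathcal S$.*

### 4.2 Which Beliefs can be Extrapolated?

Suppose that the database is rich. Theorem 1 has the following implications.

*Familiar biases*

Let $p^*$ be the maximum-entropy extension of the raw files. For every real $\gamma$, the rule $F(p)\propto(p^*)^\gamma$ is data-based and neutral, hence implementable. It exaggerates the likelihood ratios of $p^*$ when $\gamma>1$, dampens them when $0<\gamma<1$, and reverses them when $\gamma<0$. The same holds for normalized probability weighting with any positive continuous weighting function. A bias and its opposite thus have equally good foundations in recycled imputation.

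*Causal models*

The factorization of $p$ according to a DAG is neutral. It is data-based whenever each node appears together with its parents in some dataset. In that case it is implementable, whether or not the DAG is perfect.

At a given $p\in G$, much more is true. Every full-support Bayesian network over $N$, with any graph and any conditional probabilities, is an exact report. A user who infers causal structure from a report's conditional independences can therefore be shown a collider that has no counterpart in reality. This is possible even when the database has the running intersection property.

*Validation against raw data*

A user might insist that the final report match every raw file. At $p\in G$, part (iii) shows that every full-support distribution with those marginals is attainable. The knowledge that the report came from honest, checked imputation does nothing to narrow this set.

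## 5 Relation to the MaxEnt Problem

Each imputation step has a normative justification. The composition $q\triangleright r$ minimizes relative entropy with respect to $r$, extended uniformly to the missing columns, subject to having marginal $q$ (see Csiszár (1975)). When the two files agree on their common columns, it is their maximum-entropy extension. Furthermore, for a file $q$ on $N$, the chain rule for relative entropy $D$ gives

$$D(p\,\|\,p_S\triangleright q)=D(p\,\|\,q)-D(p_S\,\|\,q_S).$$

Refitting a complete file to raw data never moves it further from the truth in this sense.

Theorem 1 shows that these properties of single steps place no further restriction on an organization's generic behavior. The following safeguards do restrict it. The *depth* of an organization is the largest number of merges on any path from a raw file to the report.

**Proposition 3** *Consider any database and any $p\in P$.*

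*(i) If every merge has discrepancy at most $\delta\ge0$ and the depth is $d$, then $\|\Phi(p)_i-p_i\|\le d\delta$ for all $i$.*

*(ii) Let $\beta=\max_{i,x}p(x_i\mid x_{N-\{i\}})<1$. Suppose that only raw files are excerpted, or that every merge has a raw file or an excerpt of one as an input. Then $\Phi(p)(x)\le\beta$ for all $x$.*

**Proof.** (i) By (1), a merged file is within $\delta$ of both compositions. Its marginal on the columns of either input is therefore within $\delta$ of that input. The claim follows by induction on depth.

(ii) Every probability $p(x_T\mid x_U)$, with $T$ nonempty and disjoint from $U$, is at most $\beta$. In the first case, the bound passes from inputs to merged files, because $(q\triangleright r)(x)\le q(x_B)$. In the second case, consider a file on $N$ obtained by merging $q$ on $B$ with $p_T$. The entries of $p_T\triangleright q$ are at most $\beta$. So are those of $q\triangleright p_T$, unless $T\subseteq B$. But then $B=N$ and $q\triangleright p_T=q$, so induction applies. ■

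Part (i) reveals a discontinuity. Exact agreement on common columns, which is what drives Spiegler's running intersection theorem, keeps all one-variable marginals correct. With any positive tolerance and unlimited depth, Theorem 1 applies. Part (ii) shows that the full conclusion of Theorem 1 needs both of my additions to Spiegler's model: deleting columns from processed files, and merging processed files with each other.

## 6 Related Literature

The merge operation, and the question of which distortions it can explain, come from Spiegler (2017). Spiegler (2020) relates perfect DAGs to the correctness of beliefs about individual variables. The closest worst-case analysis is Eliaz, Spiegler and Weiss (2021). They study recursive linear models that preserve variances, and show that the false correlation between two uncorrelated variables is generically at most $1/2$ with three variables. The bound approaches one as suitably chosen auxiliary variables are added. Here three variables suffice, their distribution is given, and the object being manipulated is the entire belief rule.

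Ellis and Spiegler (2026) obtain belief errors from truncated sequences of local inferences. Bohren and Hauser (2024) characterize the updating rules and forecasts that a misspecified model can represent. Their subjective model is a free parameter, whereas the analysts in this paper have none. The form of Theorem 1 follows Sonnenschein (1972), Mantel (1974) and Debreu (1974), although the proofs are unrelated.

Several ingredients are familiar. The algebra of $\triangleright$ is due to Jiroušek (1997). The loops in Section 1.1 and Example 3.3 are EM iterations (Dempster, Laird and Rubin (1977)), and the small-step limit in Lemma 1 is the replicator dynamic. Repeated counting of the same evidence is the source of persuasion bias in DeMarzo, Vayanos and Zwiebel (2003). Manski (2025) criticizes the treatment of imputed values as observations. Shumailov et al. (2024) study the degeneration of models trained on their own output, where sampling and approximation errors accumulate. Neither kind of error is present here.

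## 7 Conclusion

For rich databases and generic distributions, the hypothesis that beliefs come from naive imputation implies only that they are data-based and neutral. Sharper predictions require assumptions about how processed data travel, such as who may reuse them and how many times.

The analysis leaves three questions open. I have not bounded the size of the organizations in Theorem 1, and the shares in Corollary 1 may be very small, so the results do not say which distortions are likely. I have retained the idealization of infinite samples. Finally, I have not characterized what a single analyst can achieve by deleting columns and merging only with raw data. Section 1.1 shows that such an analyst can approach a perfect false correlation, while Proposition 3 shows that some beliefs remain out of reach.

## Appendix: Proof of Theorem 3

*Lower bound.* Let $\zeta<1$ be the smallest entry of any raw file. An excerpt does not lower a file's smallest entry. The smallest entry of a merged file is at least the product of its inputs' smallest entries. After $L$ instructions, all entries are therefore at least $\zeta^{2^L}$. A report whose smallest entry is $\varepsilon$ requires

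$$L\ge\log_2\frac{\log\varepsilon}{\log\zeta}.$$

*Upper bound.* Let $\mu=\min_{i,x}p_i(x)\le\frac12$. Call a collection of files an *$\eta$-kit* if, for every $i$ and $x\in X_i$, it contains a file $d_{i,x}$ on $\{i\}$ with $d_{i,x}(x)\ge1-\eta$. By Theorem 1(iii), a $(\mu^2/100)$-kit can be produced with a number of instructions that does not depend on $\varepsilon$.

I first show that for $\eta\le\frac12$, a bounded number of instructions turns an $\eta$-kit into a $(50\eta^2/\mu^2)$-kit. Fix $i$ and $x\in X_i$, a variable $j\neq i$, and distinct values $z_1,z_2\in X_j$. Write $d=d_{i,x}$, $e_1=d_{j,z_1}$ and $e_2=d_{j,z_2}$. Form

$$m=\tfrac13\,(d\otimes e_1+d\otimes p_j+p_i\otimes e_2).$$

For $x'\ne x$, we have $m(x',z_1)\le\eta$ and $m_i(x')\ge\mu/3$. Hence $m(z_1\mid x')\le3\eta/\mu$. For every $z$, we have $m(z\mid x)\ge m(x,z)\ge\mu/6$. Under $d\triangleright m$, it follows that

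$$\Pr(x_i\neq x\mid z)\le\frac{12\eta}{\mu}\,\max_{x'\ne x}m(z\mid x').$$

This is at most $36\eta^2/\mu^2$ for $z=z_1$, and at most $12\eta/\mu$ for other $z$. Since $e_1$ puts mass at most $\eta$ outside $z_1$, the file $(e_1\triangleright(d\triangleright m))_i$ puts mass at most

$$\frac{36\eta^2}{\mu^2}+\frac{12\eta^2}{\mu}<\frac{50\eta^2}{\mu^2}$$

outside $x$. The inequality is strict, so it survives when the two compositions are replaced by merges with weights close to one. The construction uses eight instructions for each pair $(i,x)$.

Each such round squares $50\eta/\mu^2$, which starts at $\frac12$. After $k$ rounds, $\eta\le2^{-2^k}$. Thus $O(\log\log(1/\varepsilon))$ instructions produce a kit with $\eta\le\varepsilon/(6n)$.

For each $x\in X$, form the product file $d_x=\bigotimes_id_{i,x_i}$. It satisfies $\|d_x-\mathbf 1_x\|\le2n\eta\le\varepsilon/3$. Let $H$ be the stochastic matrix with rows $d_x$. Every row of $I-H$ has norm at most $\varepsilon/3$, so $H$ is invertible. Given a target $q$ with $\min_xq(x)\ge\varepsilon$, define

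$$\lambda=qH^{-1}=q\sum_{k\ge0}(I-H)^k .$$

The entries of $\lambda$ sum to one, because $H$ is stochastic. They are positive, because $\|\lambda-q\|\le(\varepsilon/3)/(1-\varepsilon/3)<\varepsilon$. Therefore $q=\sum_x\lambda(x)\,d_x$ is obtained exactly by $|X|-1$ further merges. ■
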